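# The Price of Forced Agreement: Tight Query Bounds for Lipschitz Version Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agreement-based selective prediction labels a pool point only when all Lipschitz-consistent heads agree on it. We ask how well any acquisition rule can do on this objective when a query reveals a label and its margin. Suppose that some unknown $k$ queries force every label of a pool in $\mathbb R^m$ with evidence $\kappa$. For each fixed $m\ge2$, we show that the minimax number of queries needed to force the pool is

$$
\Theta\Big(\min\Big\{k\,\kappa^{-\frac{m-1}{2}},\ \ k^{\frac{2}{m+1}}\kappa^{-\frac{m(m-1)}{m+1}},\ \ \kappa^{-m}\Big\}\Big).
$$

The lower bound holds for randomized rules that need only reach coverage $3/4$. The matching rule is deterministic, and its analysis counts nearly empty balls using conservation of energy for the wave equation. For a sufficiently large constant $k$, label-free rules need order $\kappa^{-m}$ queries, rules that query only where they abstain need $\kappa^{-(m-1)}$, and the optimum is $\kappa^{-(m-1)/2}$.

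## 1 Introduction

A selective classifier can be required to abstain unless all hypotheses consistent with the data agree [7]. Khosravani [10] develops this idea on a fixed pool for heads with Lipschitz one-vs-rest margins. That work poses the problem of maximizing certified coverage under a query budget. It then replaces the objective by a label-free ball-coverage proxy, which greedy selection approximates within $1-1/e$. The guarantee concerns only the proxy, and leaves open what can be achieved for certified coverage itself.

**Competing with the best certificate.** We compare an acquisition rule with the best $k$ queries chosen in hindsight, evaluated by the gap-forcing rule of [10] at evidence level $\kappa$. We construct pools on which every rule pays a factor of order $\kappa^{-(m-1)/2}$ over this benchmark. We then show that no pool is worse, and determine how the factor decreases for large $k$. The bounds have no logarithmic gaps and do not depend on the pool size or the number of classes.

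**Why half the dimension appears.** Points near the boundary of a certified ball can be queried one by one, or forced together by finding the center. Up to about $\kappa^{-(m-1)}$ separated points fit near the boundary, but a large number of them leaves few possible centers. We prove this trade-off by letting each pool point emit a wave. A plausible center is a place where the waves focus on first arrival, and the total energy limits the number of such places.

**Labels vs. margins.** In [10], center margins come from a head fitted after querying. To fix a benchmark, we take them from one unknown reference head, so forced labels are also correct for that head. Revealing exact margins only strengthens our lower bounds. For the upper bounds it is an assumption.

**Positioning with prior work.** Ball-coverage acquisition also appears in [14], and querying only where hypotheses disagree goes back to [5]. The closest query bounds concern Lipschitz level sets [2] and certified Lipschitz optimization [3,15]. Their upper bounds count separated points layer by layer. In our setting that method gives $k\kappa^{-(m-1)}$ (Theorem 5), whose overhead is the square of the optimal one. The matching lower bounds in [3,15] assume that the function is strictly less steep than the known Lipschitz bound, at least near its maximizers. We allow equality, and we allow arbitrary pools.

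Comparison with the smallest certificate follows [4]. Ashur and Har-Peled [1] label a pool covered by $k$ monochromatic balls with $O(k^{m+2}\log^{m+2}N)$ queries, using a different oracle that answers colored nearest-neighbor queries.

The exponent $(m-1)/2$ is familiar from convex approximation [6] and Steiner spanners [11], and our hard instance uses the same square-root scaling. Oscillatory methods have been used to count approximate incidences in [8,9]. The facts about waves that we use are classical [13]. To our knowledge, the counting theorem derived from them is new.

**Contributions.** We prove a lower bound for all acquisition rules (Section 3), a counting theorem for nearly empty balls (Section 4), and a matching upper bound, together with a guarantee for coverage under a budget (Section 5). We also show that label-free rules and rules that query only where they abstain are polynomially suboptimal (Section 6).

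## 2 Setting, Notation, and Benchmark

Fix $m\ge2$ and put $\alpha:=(m-1)/2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for the closed ball, which is empty if $t<0$. A set is $h$-*separated* if its pairwise distances are at least $h$.

The pool is a known set $Z\subset\mathbb R^m$ of $N$ embeddings, with diameter at most $1$. A head $f:\mathbb R^m\to\mathbb R^C$, with $C\ge2$, has margins $M_c:=f_c-\max_{c'\ne c}f_{c'}$.

### 2.1 Forced Labels and Evidence

**Assumption 1 (Margin queries).** An unknown reference head has $1$-Lipschitz margins. Querying $q\in Z$ returns its predicted label $y(q)$ and the margin $r(q):=M_{y(q)}(q)=\max_cM_c(q)$.

The function $r$ is nonnegative and $1$-Lipschitz. For a shared Lipschitz constant $L$ and diameter $D$, replace $\kappa$ by $\kappa/(LD)$ in all query bounds.

**Definition 1 (Version space and coverage [10]).** For $S\subseteq Z$, let $\mathcal F(S)$ consist of the heads with $1$-Lipschitz margins satisfying $\tilde M_{y(q)}(q)\ge r(q)$ for all $q\in S$. A point is *forced* if one class is the unique logit maximizer there for every head in $\mathcal F(S)$. *Coverage* is the fraction of the pool that is forced.

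**Definition 2 (Evidence).** With $\max\emptyset=-\infty$, define

$$
E_S(u):=\max_{q\in S}\big(r(q)-|q-u|\big).
$$

Lipschitzness gives $E_S\le r$. In the terms of [10], $E_S$ is the largest lower envelope. For $\kappa>0$, gap forcing with parameters $(\tau,\kappa)=(0,\kappa)$ applies exactly where $E_S\ge\kappa$.

**Lemma 1 (Reduction to margins).** If $E_S(u)>0$, then $u$ is forced. Every $1$-Lipschitz $r:Z\to(0,\infty)$ arises from a reference head for which the converse holds as well.

*Proof.* If $r(q)>|q-u|$ for some $q\in S$, every consistent head has $\tilde M_{y(q)}(u)>0$.

For the second claim, the head $(\varphi,0,\dots,0)$ has $1$-Lipschitz margins whenever $\varphi$ is $1$-Lipschitz. Take as reference head the one with $\varphi=E_Z$, the McShane extension of $r$ [12]. It predicts class $1$ on $Z$. For $S\neq\emptyset$, the choice $\varphi=E_S$ belongs to $\mathcal F(S)$ and has class $2$ as a maximizer wherever $E_S\le0$. For $S=\emptyset$ nothing is forced. ∎

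### 2.2 The Certificate Benchmark

**Definition 3 (Certifiable instance).** Let $k\ge1$ be an integer and $0<\kappa\le1$. An instance is $(k,\kappa)$-*certifiable* if some $S^\star\subseteq Z$ with $|S^\star|\le k$ satisfies $E_{S^\star}\ge\kappa$ on $Z$.

Such a $k$ exists exactly when the pool has margin floor $\kappa$. The rate we establish is

$$
\Psi(k,\kappa):=\min\Big\{k\kappa^{-\alpha},\ k^{\frac2{m+1}}\kappa^{-\frac{m(m-1)}{m+1}},\ \kappa^{-m}\Big\}.
$$

Its regimes change at $k=\kappa^{-\alpha}$ and $k=\kappa^{-m}$. For $k\le\kappa^{-m}$, define the critical radius $\rho_k:=\min\{1,(k\kappa^\alpha)^{-1/(\alpha+1)}\}$. Substitution gives

$$
\kappa\le\rho_k\le1,\qquad \Psi(k,\kappa)=k(\rho_k/\kappa)^\alpha,\qquad k\le\kappa^{-\alpha}\rho_k^{-\alpha-1},\tag{1}
$$

with equality in the last relation when $\rho_k<1$.

## 3 A Lower Bound for Forced Labels

The hard pool consists of pairs of small parallel discs. One hidden point in each upper disc forces the whole disc below it, and the other answers do not indicate where it is.

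**Theorem 1 (Lower bound for all rules).** For every $k$ and $\kappa$ there is a pool with the following property. Any randomized adaptive rule with expected coverage at least $3/4$ on all $(k,\kappa)$-certifiable instances on this pool makes $\gtrsim\Psi(k,\kappa)$ expected queries on one of them.

*Proof.* If $\kappa>1/300$, then $\Psi\lesssim1$ and a one-point pool suffices. Replacing $k$ by $\min\{k,\lfloor\kappa^{-m}\rfloor\}$ changes $\Psi$ by at most a constant factor. So assume $\kappa\le1/300$ and $k\le\kappa^{-m}$.

*The pool.* Put $R:=\max\{3\kappa,\rho_k/100\}$ and $w:=\sqrt{R\kappa}$. Then $R\asymp\rho_k$ and $\kappa\le w\le R\le1/100$. Let $G$ be a maximal $3\kappa$-separated subset of $B(0,w/2)\subset\mathbb R^{m-1}$. Comparing volumes gives

$$
n:=|G|\ge\big(w/(6\kappa)\big)^{m-1}\gtrsim(R/\kappa)^\alpha .
$$

Let $a$ range over a maximal $4w$-separated subset of $B(0,1/4)\subset\mathbb R^{m-1}$, and let $b$ range over $3R\mathbb Z\cap[0,1/4]$. Block $(a,b)$ has *lower points* $(a+G)\times\{b\}$ and *upper points* $(a+G)\times\{b+R\}$.

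By (1), the number of blocks is $\gtrsim w^{-(m-1)}/R=\kappa^{-\alpha}R^{-\alpha-1}\gtrsim k$. Keep $k'$ of them, where $k\lesssim k'\le k$. Their union has diameter less than $1$.

*The margins.* Independently in each block, choose a uniformly random upper point and call it *hidden*. Set

$$
r=\begin{cases}2\kappa&\text{at lower points},\\ R+2\kappa&\text{at hidden points},\\ R-\kappa&\text{at other upper points}.\end{cases}
$$

Upper points are $3\kappa$-separated and lie at distance at least $R$ from all lower points. Hence $r$ is $1$-Lipschitz, and Lemma 1 supplies a reference head. Each hidden point is within $\sqrt{R^2+w^2}\le R+\kappa/2$ of every point in its block. The instance is therefore $(k,\kappa)$-certifiable.

A lower point is forced only if it, or the hidden point of its own block, is queried. Indeed, other lower points are at distance at least $3\kappa$, and non-hidden upper points are at distance at least $R$. Hidden points of other blocks are at distance at least $\min\{2R,\sqrt{R^2+9R\kappa}\}>R+2\kappa$.

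*Counting queries.* Let $Q$ be the number of queries, which we may assume distinct. Call a query to an upper point *early* if at most $n/2$ upper points of its block were queried before it. Given the history, an undiscovered hidden point is uniform among the unqueried upper points of its block. So an early query finds it with probability at most $2/n$. At most $2Q/n$ blocks receive an upper query that is not early.

The expected number of hidden points found is thus at most $4\,\mathbb EQ/n$, and the expected number of forced lower points is at most $5\,\mathbb EQ$. Expected coverage $3/4$ requires this number to be at least $k'n/2$. By (1), $\mathbb EQ\ge k'n/10\gtrsim\Psi(k,\kappa)$. ∎

**Remark 1 (The norm matters).** Under the $\ell_\infty$ norm, a single block can have $w=R=1/2$, since all upper-to-lower distances then equal $R$. The same proof gives $\kappa^{-(m-1)}$ for $k=1$. An upper bound matching Theorem 1 must therefore use more than packing estimates valid in every norm.

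## 4 Counting Nearly Empty Balls via Wave Energy

In this section, we bound the number of balls that contain many points near their boundary and few points deeper inside. The first step is a wave with a positive leading edge.

### 4.1 A Wave with a Positive Front

We use the classical decay estimate [13, Ch. I]: a solution of $\partial_t^2W=\Delta W$ on $\mathbb R^m\times[0,\infty)$ with smooth, compactly supported initial data satisfies $\sup_x|W(x,t)|\le K(1+t)^{-\alpha}$, where $K$ depends on the data.

**Lemma 2 (Positive front).** There are constants $0<c_0\le c_1$ and a smooth solution $W$ of the wave equation on $\mathbb R^m\times(4,\infty)$ such that, for $t\ge10$:

1. $W(x,t)=0$ when $|x|\ge t$;
2. $\partial_tW(x,t)\ge0$ when $|x|\ge t-3$;
3. $\partial_tW(x,t)\ge c_0t^{-\alpha}$ when $t-3\le|x|\le t-1$;
4. $|\partial_tW(x,t)|\le c_1t^{-\alpha}$ for all $x$.

*Proof.* Choose a smooth $\psi$ supported in $[0,4]$, with $\psi'>0$ on $(0,3]$, that is orthogonal to all polynomials of degree at most $m$. The last condition can be arranged by subtracting a polynomial times a bump supported in $(3,4)$. For $\rho=|x|>0$, take the classical radial superposition

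$$
W(x,t):=\int_1^\infty\psi(t-\rho v)\,(v^2-1)^{\alpha-1}\,dv .
$$

The weight is locally integrable because $\alpha\ge1/2$. Integration by parts gives

$$
\partial_t^2W-\partial_\rho^2W=-\int_1^\infty\psi''(t-\rho v)(v^2-1)^\alpha\,dv=\frac{m-1}{\rho}\,\partial_\rho W,
$$

which is the radial wave equation.

To check smoothness at $x=0$, let $\rho<t-4$, substitute $\sigma=t-\rho v$, and expand:

$$
\begin{aligned}
W&=\rho^{2-m}\int_0^4\psi(\sigma)\big((t-\sigma)^2-\rho^2\big)^{\alpha-1}d\sigma\\
&=\sum_{i\ge0}(-1)^i\binom{\alpha-1}{i}\rho^{2i+2-m}\int_0^4\psi(\sigma)(t-\sigma)^{m-3-2i}\,d\sigma .
\end{aligned}
$$

Terms with $2i\le m-3$ vanish by orthogonality. If $m$ is odd, all remaining binomial coefficients vanish. If $m$ is even, what remains is a convergent power series in $\rho^2$, analytic jointly with $t$. In both cases $W$ extends smoothly across $x=0$.

Property 1 follows from the support of $\psi$. For $t-3\le\rho\le t$,

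$$
\partial_tW=\rho^{2-m}\int_0^{t-\rho}\psi'(\sigma)\,(t-\sigma-\rho)^{\alpha-1}(t-\sigma+\rho)^{\alpha-1}\,d\sigma .
$$

The integrand is nonnegative, which gives property 2. If also $\rho\le t-1$, the range $0\le\sigma\le1/2$ contributes $\gtrsim t^{2-m+\alpha-1}=t^{-\alpha}$, which gives property 3. Property 4 is the decay estimate applied to the solution $\partial_tW$, started at time $10$. ∎

### 4.2 The Counting Theorem

Fix $\theta:=c_0/(4c_1)\le1/4$. It is essential later that $\theta$ does not depend on the separation parameter $\eta$ below.

**Theorem 2 (Nearly empty balls).** Let $0<H\le R$, $0<\eta\le1$ and $\ell>0$. Let $V\subset\mathbb R^m$ be finite, with at most $\mu$ points in any ball of radius $H$. Suppose that $(x_1,t_1),\dots,(x_p,t_p)\in\mathbb R^m\times[0,R]$ satisfy

$$
|V\cap B(x_i,t_i)|\ge\ell,\qquad |V\cap B(x_i,t_i-H)|\le\theta\ell,
$$

and

$$
|x_i-x_j|\ge|t_i-t_j|+\eta H\qquad(i\ne j).\tag{2}
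$$

Then

$$
p\ \lesssim\ \eta^{-m}\Big(\frac RH\Big)^{m-1}\frac{\mu|V|}{\ell^2}.
$$

*Proof.* Rescale so that $H=1$. Consider first the indices with $t_i<9$. If any exist, then $\ell\lesssim\mu$. The centers are $\eta$-separated, so each point of $V$ lies in $\lesssim\eta^{-m}$ of these balls. Their number is therefore $\lesssim\eta^{-m}|V|/\ell\lesssim\eta^{-m}\mu|V|/\ell^2$. We may now assume that every $t_i\ge9$.

*Initial energy.* Put

$$
F(x,t):=\sum_{v\in V}W(x-v,t),\qquad e:=\tfrac12\big((\partial_tF)^2+|\nabla F|^2\big).
$$

By property 1, $e(x,10)\lesssim|V\cap B(x,10)|^2\lesssim\mu\,|V\cap B(x,10)|$. Integrating gives

$$
\int e(x,10)\,dx\lesssim\mu|V|.\tag{3}
$$

*Focusing.* Let $B_i$ be the open ball of radius $\eta/2$ about $x_i$. Put $\tau_i:=t_i+3/2\in[10,2R]$ and fix $x\in B_i$.

At least $(1-\theta)\ell$ points $v\in V$ satisfy $t_i-1<|v-x_i|\le t_i$. For these, $\tau_i-3\le|v-x|\le\tau_i-1$, so property 3 applies. Points with $|v-x_i|>t_i$ contribute nonnegatively by property 2. At most $\theta\ell$ points remain, and property 4 bounds their contribution. Hence

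$$
\partial_tF(x,\tau_i)\ \ge\ \big(c_0(1-\theta)-c_1\theta\big)\,\ell\,\tau_i^{-\alpha}\ \gtrsim\ \ell R^{-\alpha}.\tag{4}
$$

*Energy flux.* Define

$$
\varphi(x):=\max\Big\{10,\ \max_i\big(\tau_i-\operatorname{dist}(x,B_i)\big)\Big\}.
$$

This function is bounded and $1$-Lipschitz. By (2), the balls $B_i$ are disjoint and $\varphi=\tau_i$ on $B_i$.

The wave equation gives $\partial_te=\operatorname{div}(\partial_tF\,\nabla F)$. Apply the divergence theorem on $\{10\le t\le\varphi(x)\}$, where $F$ has bounded support:

$$
\int\big(e+\partial_tF\,\nabla F\cdot\nabla\varphi\big)(x,\varphi(x))\,dx=\int e(x,10)\,dx .
$$

The left integrand is nonnegative almost everywhere because $|\nabla\varphi|\le1$. On $B_i$ it is at least $\frac12\,\partial_tF(x,\tau_i)^2$. Combining with (3) and (4) yields $p\,\eta^m\ell^2R^{-2\alpha}\lesssim\mu|V|$. ∎

## 5 Budgeted Querying via a Multiscale Sweep

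We now turn Theorem 2 into an acquisition rule. The rule works from coarse scales to fine ones. Each stage leaves every true certified ball nearly empty of unsettled points at the depth needed by the next stage.

### 5.1 The Sweep

Fix an integer $A\ge\theta^{-4}$ and put $h_j:=\kappa A^j$. *Level-$j$ cells* are the half-open cubes of diameter $h_j/4$ in a grid anchored at the origin. These grids are nested. Fix one representative pool point in each occupied cell.

Call $u$ *settled* once $E_S(u)\ge\kappa/2$, where $S$ is the set queried so far. Since $r(q)-|q-u|\ge r(u)-2|q-u|$, we have:

$$
\text{if } r(u)\ge h_j,\ \text{any query in the level-}j\text{ cell of }u\text{ settles }u.\tag{5}
$$

The sweep takes targets $U\subseteq Z$, a tolerance $s>0$ and a radius $R\in[2\kappa,2]$. Let $J$ be the largest integer with $h_J\le R/2$. For $0\le j\le J$, define

$$
\ell_j:=s\theta^j,\qquad T_j:=(R/h_j)^\alpha\ge1,\qquad \mu_j:=\ell_j/T_j .
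$$

Because $\alpha\ge1/2$, the choice of $A$ gives

$$
\theta^{-j}T_j\le A^{-j/4}\,T_0.\tag{6}
$$

**Algorithm 1: Sweep$(U,s,R)$.**

1. Query the representative of every occupied level-$J$ cell.
2. For $j=J-1,\dots,0$, perform *stage $j$*:
   - Let $U_j$ be the currently unsettled targets. A level-$j$ cell is *heavy* if it contains more than $\mu_j$ points of $U_j$. Query the representative of each heavy cell. Let $V_j$ be the points of $U_j$ in the other cells.
   - Call a pair $(x,t)\in Z\times[0,R]$ *active* if
     - (i) $B(x,t)$ contains at least $\ell_j$ currently unsettled points of $V_j$;
     - (ii) $|V_j\cap B(x,t-h_{j+1})|\le\ell_{j+1}$;
     - (iii) $t+h_j\le r(q)+|x-q|$ for every queried $q$.
   - While an active pair exists, choose one with smallest $t$ and query $x$.

Conditions (ii) and (iii) survive a decrease of $t$. For each $x$, it therefore suffices to test the smallest $t$ satisfying (i). An already queried $x$ is never in an active pair, since (iii) with $q=x$ would imply that all of $B(x,t)$ is settled. The sweep thus terminates after a number of arithmetic operations polynomial in $N$ and $\log(2/\kappa)$.

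**Lemma 3 (Cost of a stage).** Let $n=|U|$, and suppose that each level-$j$ cell contains at most $b_j$ targets. Step 1 makes $\lesssim R^{-m}$ queries. The number made in stage $j$ is

$$
\lesssim\ \frac n{\ell_j}\Big(1+T_j\min\{1,b_j/\mu_j\}\Big).
$$

*Proof.* The first claim follows from $h_J\asymp R$. There are at most $n/\mu_j=nT_j/\ell_j$ heavy cells, and none if $b_j\le\mu_j$.

Call a chosen pair $(x,t)$ a *success* if $r(x)\ge t+h_j/2$, and a *failure* otherwise. A success settles at least $\ell_j$ new targets, so there are at most $n/\ell_j$ successes.

Within a stage, $V_j$ is fixed and the set of active pairs only shrinks. The chosen radii are therefore nondecreasing. If a failure $(x',t')$ precedes $(x,t)$, then (iii) gives

$$
|x-x'|\ \ge\ t+h_j-r(x')\ >\ |t-t'|+h_j/2 .
$$

Thus the failures satisfy Theorem 2 with $V=V_j$, $H=h_{j+1}$, $\eta=1/(2A)$ and $\ell=\ell_j$. A ball of radius $H$ meets $O(1)$ level-$j$ cells, so we can take $\mu\lesssim\min\{\mu_j,b_j\}$. The number of failures is then

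$$
\lesssim\ \frac{T_j^2\,n\min\{\mu_j,b_j\}}{\ell_j^2}=\frac{nT_j}{\ell_j}\min\{1,b_j/\mu_j\}.\qquad∎
$$

### 5.2 What the Sweep Certifies

Active pairs account for centers with margin at most $R$. For the remaining centers $Z_R:=\{x\in Z:r(x)>R\}$, we use the fact that a union of large balls has small boundary layers.

**Lemma 4 (Layers of large balls).** If $0<H\le R/2\le1$, then $\{u\in Z:0\le E_{Z_R}(u)\le H\}$ is a union of $\lesssim R^{-1}H^{-(m-1)}$ sets of diameter at most $3H$.

*Proof.* For each such $u$, choose $x_u\in Z_R$ attaining $E_{Z_R}(u)$. Then $|x_u-u|\ge R/2$. Partition the points into $\lesssim R^{-m}$ groups of diameter at most $R/4$, so that within a group all directions $x_u-u$ lie within $15^\circ$ of one unit vector $\omega$. Split each group into $\lesssim(R/H)^{m-1}$ parts whose projections on $\omega^\perp$ have diameter at most $H$.

Suppose that $u$ and $u+v$ lie in one part and $|v|>3H$. Exchanging them if necessary, assume $v\cdot\omega\ge0$. Then $v$ lies within $30^\circ$ of $\omega$, and hence within $45^\circ$ of $x_u-u$. Writing $d=|x_u-u|$ and using $|v|\le d/2$, we get

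$$
|x_u-u-v|\ \le\ d-\frac{|v|}{\sqrt2}+\frac{|v|^2}{2d}\ \le\ d-\frac{|v|}3 .
$$

So $E_{Z_R}(u+v)\ge|v|/3>H$, a contradiction. ∎

**Lemma 5 (Residual targets).** Put $\Lambda:=0$ if $R=2$, and $\Lambda:=\kappa^{-\alpha}R^{-\alpha-1}$ otherwise. There is a constant $c_2=c_2(m)$ such that, after the sweep, every $S^\star\subseteq Z$ satisfies

$$
\big|\{u\in U\text{ unsettled}:E_{S^\star}(u)\ge\kappa\}\big|\ \le\ s\big(|S^\star|+c_2\Lambda\big).
$$

*Proof.* *Case 1: centers with $r(x)\le R$.* We show by downward induction that, after stage $j$, the ball $B(x,r(x)-h_j)$ contains fewer than $\ell_j$ unsettled targets. Here Step 1 counts as stage $J$. Every pool point in this ball has margin at least $h_j$, so (5) proves the claim for $j=J$.

Suppose that it holds for $j+1$ but fails after stage $j$, and put $t:=r(x)-h_j\in[0,R]$. By (5), the unsettled targets in $B(x,t)$ avoid heavy cells. They belong to $V_j$, so (i) holds. The induction hypothesis gives (ii), because $V_j\subseteq U_j$ and $t\le r(x)$. Lipschitzness gives (iii). Thus $(x,t)$ is still active, a contradiction.

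Taking $j=0$, each such center of $S^\star$ accounts for fewer than $s$ unsettled targets.

*Case 2: centers in $Z_R$.* Let $u$ be an unsettled target with $E_{Z_R}(u)\ge\kappa$. Step 1 and (5) imply $E_{Z_R}(u)\le r(u)<h_J$. This is impossible if $R=2$, since then $E_{Z_R}(u)>1\ge h_J$.

Otherwise, $h_j\le E_{Z_R}(u)<h_{j+1}$ for some $j<J$. By (5), $u\in V_j$. By Lemma 4, such points occupy $\lesssim R^{-1}h_j^{-2\alpha}$ level-$j$ cells, each holding at most $\mu_j$ of them. Their total number is

$$
\lesssim\sum_{j<J}\mu_jR^{-1}h_j^{-2\alpha}=sR^{-\alpha-1}\sum_{j<J}\theta^jh_j^{-\alpha}\lesssim s\Lambda.\qquad∎
$$

### 5.3 Optimal Query Bounds

A single sweep gives a guarantee for budgeted coverage on any instance, without a margin floor.

**Theorem 3 (Coverage under a budget).** For $0<\varepsilon\le1$, a deterministic rule makes $\lesssim k\kappa^{-\alpha}/\varepsilon$ queries and returns a set $S$ with the following property. For every $S^\star\subseteq Z$ of size at most $k$, all but $\varepsilon N$ of the pool points with $E_{S^\star}\ge\kappa$ have $E_S\ge\kappa/2$.

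*Proof.* Run Sweep$(Z,\varepsilon N/k,2)$. Lemma 5 gives the guarantee. By Lemma 3 and (6), the cost is $\lesssim1+(k/\varepsilon)\sum_j\theta^{-j}T_j\lesssim k\kappa^{-\alpha}/\varepsilon$. ∎

For fixed $\varepsilon\le1/4$ and $k\le\kappa^{-\alpha}$, Theorem 1 shows that this is optimal. To force the entire pool we repeat the sweep. The repetitions cost only a constant factor, because many remaining targets leave few plausible centers.

**Theorem 4 (Matching upper bound).** There is a deterministic polynomial-time rule, given $\kappa$ but not $k$, that reaches $E_S\ge\kappa/4$ on the whole pool with $\lesssim\Psi(k,\kappa)$ queries on every $(k,\kappa)$-certifiable instance.

*Proof.* Use the level-$0$ representatives as targets. There are $\lesssim\kappa^{-m}$ of them, and we can take $b_j=A^{jm}$. Once all are settled, $E_S\ge\kappa/4$ on $Z$, because $E_S$ is $1$-Lipschitz. Each target has margin at least $\kappa$ and is settled by its own query. So $O(\kappa^{-m})$ queries always suffice.

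Suppose first that $k\le\kappa^{-m}$ is known, and put $R:=2\rho_k$. By (1),

$$
\Lambda\le k,\qquad kT_0=2^\alpha\Psi(k,\kappa),\qquad R^{-m}\le kT_0 .
$$

The last inequality is immediate if $\rho_k=1$. Otherwise it follows from $\Psi=\kappa^{-(m-1)}/\rho_k\ge\rho_k^{-m}$.

While the number $n$ of unsettled targets exceeds $kT_0$, sweep them with $s:=n/(c_3k)$, where $c_3:=2(1+c_2)$. By Lemma 5, each round at least halves $n$. Afterwards, query the remaining targets. Step 1 uses the same points in every round, so it and the final step cost $\lesssim kT_0$ in total.

Initially $n/(kT_0)\lesssim(R/\kappa)^m$, so there are $\lesssim J+1$ rounds. Number them backwards as $i=0,1,\dots$. In round $i$ we have $n>2^ikT_0$. Hence, using (6),

$$
\frac n{\ell_j}=c_3k\theta^{-j},\qquad \frac{b_j}{\mu_j}\le\frac{A^{jm}T_0}{s}\le c_3A^{jm}2^{-i}.
$$

The sum of $\min\{1,b_j/\mu_j\}$ over all rounds is therefore $\lesssim j+1$. By Lemma 3 and (6), all stages together cost

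$$
\lesssim k\sum_{j<J}\theta^{-j}\big(J+1+(j+1)T_j\big)\lesssim k(J+1)A^{J/4}+kT_0\sum_{j\ge0}(j+1)A^{-j/4}\lesssim kT_0 ,
$$

where the last step uses $T_0\ge A^{J/2}$.

For unknown $k$, try the guesses $1,2,4,\dots$ up to $\kappa^{-m}$. Abandon a guess at the first round that fails to halve $n$. The cost bound also holds for an abandoned guess, since it uses halving only before the last round. These bounds grow geometrically, and any guess of at least $k$ succeeds. If all guesses are abandoned, then $k>\kappa^{-m}/2$, and querying every target costs $\lesssim\Psi(k,\kappa)$. ∎

Theorems 1 and 4 together give the minimax rate stated in the abstract.

## 6 Limits of Restricted Query Rules

Adding forced pseudo-labels leaves the version space unchanged [10]. One might therefore skip forced points when querying. Call a rule *abstention-only* if it never queries a point that is already forced. This restriction squares the optimal overhead.

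**Theorem 5 (Abstention-only rules).** On a $(k,\kappa)$-certifiable instance, an abstention-only rule can make only $O(k\kappa^{-(m-1)})$ queries before the whole pool is forced. For $k=1$, every such rule, even a randomized one, needs $\gtrsim\kappa^{-(m-1)}$ expected queries in the worst case to guarantee expected coverage $3/4$.

*Proof.* If some margin on the pool exceeds $2$, the first query forces everything. Otherwise, assign each query $q$ to a center $x\in S^\star$ and a scale $h=2^i\kappa\le2$, with $i\ge0$ and $h\le r(x)-|x-q|<2h$. Then $r(q)\ge h$, so queries with the same assignment are $h$-separated. They lie in a shell of width $h$ and radius at most $2$, so there are $\lesssim h^{-(m-1)}$ of them. Summing over $x$ and $h$ proves the upper bound.

For the lower bound we may assume that $\kappa$ is small, and in particular at most $1/2000$. Let $Y$ be a maximal $4\kappa$-separated subset of $\{y:|y|=1/3,\ |y_1|\le1/100\}$, so $|Y|\gtrsim\kappa^{-(m-1)}$. Add the four points $x_i=(4i\kappa,0,\dots,0)$, $0\le i\le3$. For $y\in Y$,

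$$
\big||y-x_i|-\tfrac13\big|\le3\big||y-x_i|^2-\tfrac19\big|\le3(0.24\kappa+144\kappa^2)\le\kappa .
$$

Set $r=3\kappa$ on $Y$, $r=\frac13+2\kappa$ at one uniformly random $x_i$, and $r=\frac13-2\kappa$ at the other three. This function is $1$-Lipschitz, and the chosen point makes the instance of Lemma 1 $(1,\kappa)$-certifiable.

The first query among the $x_i$ forces all four, so there is no second. It hits the chosen point with probability $1/4$. Without a hit, each point of $Y$ is forced only by its own query. With $Q$ queries, the expected number of forced points is thus at most $4+|Y|/4+\mathbb EQ$. Expected coverage $3/4$ requires $\mathbb EQ\ge|Y|/2-1$. ∎

A rule is *label-free* if it chooses all queries before seeing any answer. This includes greedy ball coverage [10] at any radius chosen in advance. For forcing the whole pool, such rules cannot improve on a uniform grid.

**Theorem 6 (Label-free rules).** There is a constant $k_0=k_0(m)$ such that any label-free rule that forces the whole pool with probability at least $1/2$ on every $(k_0,\kappa)$-certifiable instance makes $\gtrsim\kappa^{-m}$ expected queries on some pool. Conversely, $O(\kappa^{-m})$ label-free queries suffice.

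*Proof.* The upper bound is (5) with $j=0$. For the lower bound, assume $\kappa\le1/100$ and let $Z$ be a maximal $\kappa$-separated subset of $B(0,1/2)$. Choose $p$ uniformly in $Z\cap B(0,1/8)$, and apply Lemma 1 to

$$
r(z):=\max\{2\kappa,\ |z-p|-\kappa\}.
$$

Only a query within $2\kappa$ of $p$ can force $p$. Each query therefore serves $O(1)$ of the $\gtrsim\kappa^{-m}$ choices of $p$.

It remains to check certifiability. Let $S^\star$ consist of a maximal $\frac1{100}$-separated subset $S_1$ of $Z$, together with $Z\cap B(p,4\kappa)$. Then $|S^\star|\lesssim1$. Consider $u\in Z$.

- If $|u-p|\le4\kappa$, then $u\in S^\star$ has evidence at least $2\kappa$.
- If $|u-p|\ge1/8$, the nearest point of $S_1$ gives evidence at least $\frac18-\frac2{100}-\kappa\ge\kappa$.
- Otherwise, put $\omega=(u-p)/|u-p|$ and take $x\in S_1$ within $1/50$ of $p+\omega/4$. Along the segment from $p$ to $u$, the direction towards $x$ stays within $60^\circ$ of $\omega$. Hence $r(x)-|x-u|\ge|u-p|/2-\kappa\ge\kappa$. ∎

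## 7 Conclusion

We determined, up to constants depending on the dimension, how many margin queries are needed to force a pool that has a certificate of size $k$ and evidence $\kappa$. The lower bound limits every possible replacement for proxy-based acquisition in this model. For a sufficiently large constant $k$, attaining it requires both adaptivity and queries at points whose labels are already forced.

The upper bounds assume exact margins and a shared Lipschitz constant, and they lose a constant factor in evidence. Their constants grow rapidly with $m$, so they do not give a practical rule for high-dimensional embeddings. It remains open whether the same rates hold with noisy margins, and whether $m$ can be replaced by an intrinsic dimension of the pool.
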